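# Learning Policies Faster with Implementation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner learns a treatment rule from $n$ observations and pays a known cost to implement it. Existing regret bounds for this problem have the order $\sqrt{V/n}$ that is minimax without costs, where $V$ is the VC dimension. We show that costs can lower the minimax regret, with no margin or smoothness condition. For a class of $N$ policies, a typical cost schedule with an idiosyncratic component of size $\kappa$ has worst-case regret of order at most $\log N/(n\kappa)$, plus a nearly dimension-free $n^{-1/2}$ term. No schedule of range $\kappa$ improves on the order $\min\{\sqrt{V/n},V/(n\kappa)\}+n^{-1/2}$. Typical pairwise costs among $d$ groups lower the leading factor from $d^{1/2}$ to $d^{1/4}$, up to logarithms, and this exponent is sharp. For eligibility lists priced by length, we find the minimax rate of every schedule with bounded marginal cost. Economies of scale speed up learning, while linear and convex costs do not.

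Keywords: *Statistical decisions, Policy design, Implementation costs, Minimax regret*

## 1 Introduction

We study how the cost of implementing a treatment policy affects the amount of data needed to choose one. Zhou, Gechter, and Samii (2022), building on Lakkaraju and Rudin (2017), propose that a planner maximize welfare net of measurement and complexity costs. Their regret bounds have the order $\sqrt{V/n}$ found without costs, and they conclude that costs do little harm to learning. We ask whether costs can help, and by how much.

A prohibitive cost helps trivially, by removing policies from consideration. We are interested in small costs, which work through a different channel. Learning is hardest in populations where many different policies are almost equally good. Without costs, such a population always exists: take all treatment effects near zero. With costs, treatment effects must offset the cost differences in order to produce a tie. Welfare is additive across people, whereas costs need not be, so there may be no population in which many policies tie.

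We turn this observation into upper and lower bounds. In each of them the cost schedule is fixed first, and the least favorable population is chosen afterwards. Consider trees with $k$ splits on $p$ binary covariates. With a constant price per split, reaching regret $\varepsilon$ takes on the order of $k\log p/\varepsilon^2$ observations. Adding a typical idiosyncratic cost of size $\kappa$ reduces this to the order of

$$\frac{k\log p}{\kappa\varepsilon}+\frac{\log(kp/\kappa)}{\varepsilon^2}.$$

For $\varepsilon\le\kappa$, no schedule of range $\kappa$ does better, apart from constants and the last logarithm.

Our first contribution is to the literature on statistical treatment choice. Kitagawa and Tetenov (2018) prove that $\sqrt{V/n}$ is the minimax rate without costs. The same order appears with observational data (Athey and Wager, 2021), with model selection (Mbakop and Tabord-Meehan, 2021), and with costly measurement (Opocher, 2026). Faster rates have been obtained by limiting the mass near the decision threshold (Kitagawa and Tetenov, 2018; Casacuberta and Hardt, 2026), or by fixing the population as $n$ grows (Luedtke and Chambaz, 2020; Hanneke and Moran, 2026). Our bounds hold in finite samples and uniformly over populations.

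Our second contribution is to the literature on regularized objectives. Strongly convex regularizers give $1/n$ rates on convex decision sets (Sridharan, Shalev-Shwartz, and Srebro, 2008). The closest result we know is that of Zhao, Ye, Gu, and Zhang (2024), who obtain this rate for randomized policies with a relative entropy penalty and a correctly specified reward model. Our policies are deterministic, our costs need not be convex, and we use no reward model. Our main lower bound also applies to every class and every small cost schedule.

Sections 2 and 3 describe the sampling model and the costs, and section 4 gives the learning rule. Section 5 states the general results. Section 6 applies them to trees, eligibility lists, and linear rules.

## 2 Setting

Unit $i=1,\dots,n$ has covariates $X_i\in\mathbb X$ and a welfare score $\Gamma_i$ whose conditional mean is the treatment effect $\tau(X_i)$.

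**Assumption 1** *(Bounded scores) The pairs $(X_i,\Gamma_i)$ are independent draws from a distribution $P$ on $\mathbb X\times[-1,1]$.*

We place no other restriction on $P$. After rescaling, the assumption holds for inverse propensity scores in an experiment with bounded outcomes and strict overlap. Our lower bounds use only scores in $\{-1,1\}$. Such scores arise in a balanced experiment with $Y(1)=-Y(0)=\Gamma/2$, where the raw data carry no further information.

A policy is a map $\pi:\mathbb X\to\{0,1\}$ in a class $\Pi$ of VC dimension $V\geq1$. Its welfare is $W(\pi)=E[\Gamma\pi(X)]$, with sample analogue $W_n(\pi)$.

**Assumption 2** *(Coarse policies) The class $\Pi$ has $N<\infty$ elements.*

We maintain assumption 2 except in lemma 5.1 and proposition 6.2. A finite class divides $\mathbb X$ into finitely many *groups* on which every policy is constant. We identify $\mathbb X$ with these groups and let $d$ be their number. Then $W(\pi)=\sum_x\theta_x\pi(x)$, where the *effect vector* $\theta_x=E[\Gamma 1\{X=x\}]$ satisfies $\|\theta\|_1\le1$.

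We write $c,C$ for positive universal constants, and $\asymp$ for equality up to such constants.

## 3 Implementation Costs and Ties between Policies

The planner knows a cost schedule $g:\Pi\to\mathbb R$ and has utility

$$U(\pi)=W(\pi)-g(\pi).$$

In Zhou et al. (2022), $g$ is a weighted sum of measurement and complexity costs. Only cost differences matter, and we call $\sup_\Pi g-\inf_\Pi g$ the *range* of $g$. Regret and the set of nearly optimal policies are

$$\mathrm{Reg}(\pi)=\sup_\Pi U-U(\pi),\qquad T_\theta(r)=\{\pi\in\Pi:\mathrm{Reg}(\pi)\le r\}.$$

The minimax regret is $R_n(g)=\inf_{\tilde\pi}\sup_P E[\mathrm{Reg}(\tilde\pi)]$. The infimum covers all rules, possibly randomized, that map the sample into $\Pi$.

We distinguish three kinds of schedule. Below, $g_0$ is an arbitrary fixed baseline, such as the cost used by Zhou et al. (2022).

**Example 3.1** *Additive costs: $g(\pi)=\sum_x c_x\pi(x)$.*

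**Example 3.2** *Interaction costs of order $q\ge2$:*

$$g(\pi)=g_0(\pi)+\sum_{A\subset\mathbb X,\ |A|=q}c_A\prod_{x\in A}\pi(x),$$

*where the $c_A$ are independent with densities at most $1/\sigma$, and $0<\sigma\le1$.*

For $q=2$, the coefficient $c_{\{x,y\}}$ is the extra expense or saving from serving both groups, for instance two villages that share staff.

**Example 3.3** *Idiosyncratic costs: $g(\pi)=g_0(\pi)-\xi_\pi$, where the $\xi_\pi$ are independent and, for some $0<\beta\le1$,*

$$\Pr(\xi_\pi>t+r)\ge e^{-r/\beta}\Pr(\xi_\pi>t)\quad\text{for all }t\in\mathbb R,\ r\ge0.\tag{1}$$

Exponential, logistic, and Gumbel variables of scale $\beta$ satisfy (1). The Gumbel case is the random utility model of McFadden (1974), in which the decision maker knows the idiosyncratic terms. For $0<\kappa\le1/20$, we say the component has *size $\kappa$* if the $\xi_\pi$ are exponential with mean $\beta=\kappa/\log(100N)$. All of them then lie in $[0,\kappa]$ with probability at least $0.99$.

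Randomness in these examples only defines which schedules are typical. A schedule is drawn once, and $P$ may depend on it.

## 4 Algorithm

All of our upper bounds are attained by the same rule.

**Algorithm 1: Empirical Utility Maximization**

1. Compute the scores $\Gamma_i$.
2. Return any $\hat\pi_n\in\arg\max_{\pi\in\Pi}\{W_n(\pi)-g(\pi)\}$.

Write $\hat R_n(g)=\sup_PE[\mathrm{Reg}(\hat\pi_n)]$. The rule has no overfitting penalty. Corollary 2 shows that adding one can forfeit the gain from costs.

Estimated scores can also be used. Suppose doubly robust scores $\hat\Gamma\in[-1,1]$ are built from nuisance functions fitted on a separate sample, and condition on that sample. Since our upper bounds are uniform in $P$, they continue to hold after adding the bias $E\big|E[\hat\Gamma\mid X]-\tau(X)\big|$.

## 5 Theory

Every schedule satisfies the usual bound $R_n(g)\le\hat R_n(g)\le C\sqrt{V/n}$. We begin with a condition under which this order is unavoidable.

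**Lemma 5.1** *Let $\theta$ be finitely supported with $\|\theta\|_1\le1/2$. If $T_\theta(r)$ shatters $s\le n$ points, then*

$$R_n(g)\ge\frac1{40}\sqrt{\frac sn}-\frac r2.$$

Proof: see appendix A.1.

For additive costs with $\sum_x|c_x|\le1/2$, the choice $\theta_x=c_x$ makes all policies tie. Hence $R_n(g)\asymp\sqrt{V/n}$ for $n\ge V$, and such costs do not help. Idiosyncratic costs do.

**Theorem 5.1** *In example 3.3, fix $\delta\in(0,1)$ and let*

$$L=6+\log\frac{\log(2N)\log(2d)}{\beta^2\delta}.$$

*With probability at least $1-\delta$, the schedule satisfies $|T_\theta(r)|\le e^{L+r/\beta}$ for all effect vectors $\theta$ and all $r\ge0$. For every such schedule and every $n$,*

$$\hat R_n(g)\le\frac{16}{n\beta}+5\sqrt{\frac Ln}.$$

Proof: see appendix A.2.

In particular, for a component of size $\kappa$, with probability at least $0.99$,

$$\hat R_n(g)\le C\left(\frac{\log N}{n\kappa}+\sqrt{\frac\ell n}\right),\qquad \ell=\log\frac{\log(2N)\log(2d)}{\kappa}.\tag{2}$$

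The complexity $\log N$ now multiplies $1/n$, and enters the $n^{-1/2}$ term only through its logarithm. The next result limits what any schedule can achieve.

**Theorem 5.2** *For every class, every $n\ge V$, and every schedule of range at most $\kappa\in(0,1/20]$,*

$$R_n(g)\ge c\left(\min\left\{\sqrt{\frac Vn},\frac V{n\kappa}\right\}+\frac1{\sqrt n}\right).$$

Proof: see appendix A.3.

Taking $g_0=0$ in (2) and combining the bounds gives the following.

**Corollary 1** *Suppose $\log N\le AV$, $n\ge V$, and $0<\kappa\le1/20$. Put $\rho_n=\min\{\sqrt{V/n},V/(n\kappa)\}$. Then*

$$c\left(\rho_n+\frac1{\sqrt n}\right)\le\inf_{\mathrm{range}(g)\le\kappa}R_n(g)\le C\left(A\rho_n+\sqrt{\frac\ell n}\right).$$

Costs can therefore begin to help when $n$ passes $V/\kappa^2$, and from then on a typical idiosyncratic schedule is nearly the most favorable one.

The factor $\ell$ cannot be removed for all classes. Take the $p$ policies $\pi_j(x)=x_j$ on $\{0,1\}^p$ and any costs in $[0,1/2]$. Let $\theta$ be half of the product distribution with means $2g(\pi_j)$. All policies tie, so lemma 5.1 gives regret of order $\sqrt{\log p/n}$ for $n\ge\log_2p$. Here $\log p\asymp\log\log(2d)$.

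Example 3.3 has one parameter per policy. We now show that interactions among a few groups already give a polynomial gain.

**Theorem 5.3** *In example 3.2, with probability at least $1-2^{-d}$, for every $n$,*

$$\hat R_n(g)\le\frac{C_q}{\sqrt n}\left(d\log\frac2\sigma+\frac1{n\sigma^2}\right)^{1/(2q)},$$

*where $C_q$ depends only on $q$.*

Proof: see appendix A.4.

For example, take $q=2$ and coefficients uniform on $[-\sigma/2,\sigma/2]$, with $\sigma=\kappa d^{-3/2}$ and $\kappa\le1$. By Hoeffding's inequality and a union bound, the interaction term has range at most $\kappa$ with probability at least $1-2(2/e)^d$. The theorem gives

$$\hat R_n(g)\le C\left(\frac{(d\log(d/\kappa))^{1/4}}{\sqrt n}+\kappa^{-1/2}\Big(\frac dn\Big)^{3/4}\right).$$

The first term dominates once $n\ge d^2/\kappa^2$. Its exponent $1/4$ cannot be improved uniformly over classes, even by designing the pairwise costs.

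**Theorem 5.4** *For each $d\ge18$ there is a class on $d$ groups with the following property. If $g$ is a polynomial of degree at most two in $(\pi(x))_x$ with range at most $1/32$, then for all $n\ge d$,*

$$R_n(g)\ge\frac{c}{\sqrt n}\left(\frac d{\log n}\right)^{1/4}.$$

Proof: see appendix A.5.

## 6 Application

We apply the results to three forms of targeting suggested by the PROGRESA study in Zhou et al. (2022). As in their theoretical section, we hold the measurement plan fixed.

### 6.1 Decision Trees

Let $\Pi$ consist of the trees with at most $k$ splits on $\{0,1\}^p$. Let $g_0(\pi)$ be $\lambda$ times the number of splits needed to represent $\pi$.

**Proposition 6.1** *Suppose $p\ge4$, $1\le k\le2^{p/2}$, $0\le\lambda\le1/(8k)$, and $n\ge k\log_2p$. Then $V\asymp\log N\asymp k\log p$ and*

$$R_n(g_0)\asymp\sqrt{\frac{k\log p}n}.$$

*After adding an idiosyncratic component of size $\kappa$, with probability at least $0.99$,*

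$$\hat R_n(g)\le C\left(\frac{k\log p}{n\kappa}+\sqrt{\frac{\log(kp/\kappa)}n}\right).$$

Proof: see appendix A.6.

Thus $\sqrt{V/n}$ is the correct rate for a constant price per split, but a small perturbation of that schedule changes it.

### 6.2 Eligibility Lists

Our next schedules involve no randomness. A policy is any list $S$ of eligible groups, such as villages, and its cost is $h(|S|)$. For integers $0\le m\le d/2$, define

$$\Delta(m)=\min_{m\le k\le d-m}\ \min_{t\in\mathbb R}\ \max_{|i|\le m}\{h(k)+ti-h(k+i)\},$$

where $k$ and $i$ are integers. This measures how far $h$ is from having a supporting line at the center of some window of radius $m$. Let $m_n$ be the largest $m$ with $\Delta(m)\le\sqrt{m/n}$.

**Theorem 6.1** *If $|h(k+1)-h(k)|\le1/(2d)$ for all $k$, then for all $n\ge d$,*

$$R_n(g)\asymp\hat R_n(g)\asymp\sqrt{\frac{1+m_n}n}.$$

**Corollary 2** *Under these conditions, a linear or convex $h$ has $R_n(g)\asymp\sqrt{d/n}$. The concave schedule $h(k)=\kappa\{2k/d-(k/d)^2\}$, with $0<\kappa\le1/4$, has*

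$$R_n(g)\asymp\frac1{\sqrt n}+\min\left\{\sqrt{\frac dn},\ \kappa^{-1/3}\Big(\frac dn\Big)^{2/3}\right\}.$$

*For this schedule, any rule maximizing $W_n(S)-h(|S|)-C_n(|S|)-\sqrt{|S|/n}$, with $C_n$ nondecreasing and possibly data dependent, has worst-case regret at least $\frac15\sqrt{d/n}$.*

Proof: see appendix A.7.

The intuition is that, under economies of scale, a planner who is indifferent about many groups would gain by adding or dropping them together. Few groups can therefore be marginal at an optimum. A similar stability argument produces the Coulomb gap in physics (Efros and Shklovskii, 1975).

The last part of the corollary concerns penalties of the form used by Mbakop and Tabord-Meehan (2021) and Zhou et al. (2022). In large samples they can exceed the minimax regret by a factor of order $\sqrt d$.

### 6.3 Linear Rules

Consider the rules $1\{b_0+b'x>0\}$ on $\mathbb R^p$. In a point system, the coefficients are integers in $[-K,K]$. Then $N\le(2K+1)^{p+1}$, and Sauer's lemma gives $d\le(N+1)^{p+1}$. The $n^{-1/2}$ term in (2) thus depends only logarithmically on $p$. With real coefficients, no small cost has this effect.

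**Proposition 6.2** *Let $\Pi$ contain all linear rules on $\mathbb R^p$, and let $n\ge p$. Every schedule of range at most $1/8$, continuous or not, has $R_n(g)\ge\frac1{40}\sqrt{p/(2n)}$.*

Proof: see appendix A.8.

Assumption 2 therefore cannot be replaced by finite VC dimension alone.

## 7 Conclusion

Once implementation costs enter the objective, the VC dimension no longer determines minimax regret. Costs that treatment effects can offset leave the usual rate in place. Interactions, economies of scale, and idiosyncratic costs prevent large ties among coarse policies, and can reduce regret nearly to the limit in theorem 5.2.

The gains concern costs that the planner actually bears, since inventing a cost changes the objective. We have not addressed computation, and we do not know whether the exponent in theorem 5.3 is sharp for $q\ge3$.

## References

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*(1), 133–161.

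Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing 35*(4), 855–881.

Casacuberta, S. and M. Hardt (2026). Good allocations from bad estimates. *arXiv:2601.05597*.

Efros, A. L. and B. I. Shklovskii (1975). Coulomb gap and low temperature conductivity of disordered systems. *Journal of Physics C 8*, L49–L51.

Hanneke, S. and S. Moran (2026). A theory of universal agnostic learning. *arXiv:2601.20961*.

Kalai, A. and S. Vempala (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences 71*(3), 291–307.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*(2), 591–616.

Lakkaraju, H. and C. Rudin (2017). Learning cost-effective and interpretable treatment regimes. In *Artificial Intelligence and Statistics*, pp. 166–175.

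Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *arXiv:1502.06134*.

Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics 1*, 164–174.

Luedtke, A. and A. Chambaz (2020). Performance guarantees for policy learning. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 56*(3), 2162–2188.

Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment choice: Penalized welfare maximization. *Econometrica 89*(2), 825–848.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, pp. 105–142. Academic Press.

Miller, G. L., R. Peng, A. Vladu, and S. C. Xu (2015). Improved parallel algorithms for spanners and hopsets. In *Symposium on Parallelism in Algorithms and Architectures*.

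Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica 7*, 105–113.

Opocher, G. (2026). Better measurement or larger samples? Data collection for policy learning with unobserved heterogeneity. *arXiv:2604.07181*.

Sridharan, K., S. Shalev-Shwartz, and N. Srebro (2008). Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica 58*, 197–208.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhao, H., C. Ye, Q. Gu, and T. Zhang (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. *arXiv:2411.04625*.

Zhou, J. A., M. Gechter, and C. Samii (2022). Learning practical policies for populations with implementation costs. Working paper.

## A Appendix

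### Technical Facts

Write $Z=W_n-W$, and let $\pi^*$ be an optimal policy. The definition of $\hat\pi_n$ gives

$$\mathrm{Reg}(\hat\pi_n)\le Z(\hat\pi_n)-Z(\pi^*).\tag{3}$$

For a fixed finite class $T$ of VC dimension at most $v$, where $v\ge1$, theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) give

$$E\max_{\pi\in T}Z(\pi)^2\le Cv/n.\tag{4}$$

The symbols $\epsilon,\epsilon_j$ denote independent fair signs. Khinchin's inequality (Szarek, 1976) states that

$$E\Big|\sum_jb_j\epsilon_j\Big|\ge\|b\|_2/\sqrt2.\tag{5}$$

If $f$ is convex and $Y$ is a bounded symmetric variable with $E|Y|\ge a\ge0$, then

$$Ef(Y)\ge Ef(a\epsilon).\tag{6}$$

This follows from Jensen's inequality, because $t\mapsto f(t)+f(-t)$ is convex and nondecreasing on $[0,\infty)$.

Finally, let $\Phi(\theta)=\sup_\pi\{\sum_x\theta_x\pi(x)-g(\pi)\}$. This function is convex and 1-Lipschitz in $\|\cdot\|_1$. The unit vector at $x$ is $e_x$.

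### A.1 Proof for lemma 5.1

We first prove a more general bound. The device of hiding more random signs than the sample can reveal is standard; see Liang, Rakhlin, and Sridharan (2015, theorem 13) for a related bound.

**Lemma A.1** *Let $\theta$ be finitely supported with $\|\theta\|_1\le1/2$. Let $1\le s\le n$ and $\gamma=1/(10\sqrt{sn})$. If each of $v_1,\dots,v_s$ is zero or some $e_x$, then*

$$E\Phi\Big(\theta+\gamma\sum_{j\le s}\epsilon_jv_j\Big)-\Phi(\theta)\le2R_n(g).$$

*Proof.* Define

$$G=\sup_{w_1,\dots,w_{8n}}E\Phi\Big(\theta+\frac1{16n}\sum_{i\le8n}\epsilon_iw_i\Big)-\Phi(\theta),$$

where each $w_i$ is zero or some $e_x$, with repetitions allowed.

Any finitely supported $w$ with $\|w\|_1\le1$ is the effect vector of a distribution with scores $\pm1$. Put mass $|w_x|$ on $(x,\operatorname{sign}w_x)$, and give the remaining mass a fair score. Fix the $w_i$, draw the signs, and let $P$ be the following mixture. One component has weight $1/2$ and effect vector $2\theta$. Component $i\leq 8n$ has weight $1/(16n)$ and effect vector $\epsilon_iw_i$.

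Tell the planner the component of each observation, and the signs in the set $I\subset\{1,\dots,8n\}$ of sampled components. The set $I$ is independent of the signs, $|I|\le n$, and the other signs remain fair. With $Y_I=\frac1{16n}\sum_{i\in I}\epsilon_iw_i$, no choice has conditional expected utility above $\Phi(\theta+Y_I)$. Hence

$$R_n(g)\ge E\Phi\Big(\theta+\frac1{16n}\sum_{i\le8n}\epsilon_iw_i\Big)-E\Phi(\theta+Y_I).$$

For fixed $I$,

$$E\Phi(\theta+Y_I)-\Phi(\theta)\le\tfrac12\{E\Phi(\theta+2Y_I)-\Phi(\theta)\}\le G/2.$$

The first inequality is convexity. For the second, replace each $2\epsilon_i$ in turn by a sum of eight new signs. By (5) and (6) the expectation does not fall, and the result has at most $8n$ terms. Taking the supremum over the $w_i$ now gives $R_n(g)\ge G/2$.

Finally, repeat each $v_j$ exactly $\lfloor8n/s\rfloor\ge7n/s$ times in the definition of $G$, padding with zeros. By (5), its coefficient has mean absolute value at least $\sqrt{7n/(2s)}/(16n)\ge\gamma$. By (6), the left side of the lemma is at most $G$. ∎

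Now suppose $T_\theta(r)$ shatters $x_1,\dots,x_s$, and take $v_j=e_{x_j}$. Some policy in $T_\theta(r)$ treats exactly those $x_j$ with $\epsilon_j=1$. The left side of lemma A.1 is therefore at least $\gamma s/2-r$, which proves lemma 5.1. ∎

### A.2 Proof for theorem 5.1

*Step 1: one population.* This is the memorylessness argument for exponential perturbations (Kalai and Vempala, 2005; Miller, Peng, Vladu, and Xu, 2015). Fix $\theta$. The utilities $U(\pi)$ are independent and satisfy (1), so they have no atoms. We claim that, for integers $m\geq 1$,

$$\Pr(|T_\theta(r)|>m)\le(1-e^{-r/\beta})^m.\tag{7}$$

We may assume $m<N$. For a set $S$ of $m$ policies, condition on the utilities outside $S$, and let $t_S$ be their maximum. Independence and (1) give

$$\Pr(t_S<U(\pi)\le t_S+r\ \ \forall\pi\in S)\le(1-e^{-r/\beta})^m\Pr(U(\pi)>t_S\ \ \forall\pi\in S).$$

Sum over $S$. The left sides sum to the probability in (7). The probabilities on the right sum to one, since exactly one $S$ consists of the $m$ best policies.

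*Step 2: all populations.* We build a net by Maurey's sampling method. Given $P$, randomly round the score to $\pm1$, preserving its conditional mean, and draw $M=\lfloor2\beta^{-2}\log(2N)\rfloor+1$ observations. By Hoeffding's inequality, some policy has empirical welfare more than $\beta$ from its welfare with probability at most $2Ne^{-M\beta^2/2}<1$. Every welfare function is therefore uniformly within $\beta$ of one generated by $M$ signed points. These form a fixed net of size at most

$$(2d)^M\le e^H,\qquad H=3\beta^{-2}\log(2N)\log(2d).$$

Put $A=H+\log(\log(2N)/\delta)$. Apply (7) at each net point and each integer $1\le j\le\log N$, with $r=j\beta$ and $m=\lceil Ae^j\rceil$. Each failure probability is at most $e^{-A}$, so their sum is at most $\delta$. Outside this event, every net point $\theta'$ satisfies $|T_{\theta'}(j\beta)|\le2Ae^j$ for all $j\ge1$. The case $j>\log N$ is trivial.

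For any $\theta$, the approximating net point satisfies $T_\theta(r)\subset T_{\theta'}(r+2\beta)$. Taking $j=\lceil r/\beta\rceil+2$ gives

$$|T_\theta(r)|\le2e^3Ae^{r/\beta}\le e^{L+r/\beta},$$

because $A\le4\log(2N)\log(2d)/(\beta^2\delta)$ and $8e^3\le e^6$.

*Step 3: regret.* Fix such a schedule and any $P$. Order the regrets of the policies as $0=r_1\le r_2\le\cdots$, so that $\log j\le L+r_j/\beta$. By (3) and Hoeffding's inequality, policy $j$ is selected with probability at most $e^{-nr_j^2/2}$.

Let $t_0=\max\{16/(n\beta),4\sqrt{L/n}\}$. If $r_j\ge t_0$, then $nr_j^2/4\ge2L+2r_j/\beta\ge2\log j$. For $t\ge t_0$ it follows that

$$\Pr(\mathrm{Reg}(\hat\pi_n)\ge t)\le e^{-nt^2/4}\sum_{j\ge2}j^{-2}\le e^{-nt^2/4}.$$

Integration bounds expected regret by $t_0+2/\sqrt n$. The theorem follows since $L\ge4$. ∎

### A.3 Proof for theorem 5.2

Let $\Pi$ shatter $x_1,\dots,x_V$. Put

$$\gamma=\frac1{10\sqrt{Vn}},\qquad a=\gamma V\le\frac1{10},\qquad K=\lceil8\kappa/a\rceil.$$

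Run independent simple random walks $\zeta_j(t)$ from zero, absorbed at $\pm K$, and set $\theta(t)=\gamma\sum_{j\le V}\zeta_j(t)e_{x_j}$. Then $\|\theta(t)\|_1\le aK\le a+8\kappa\le1/2$. Apply lemma A.1 conditionally on $\theta(t)$, with $v_j=0$ for absorbed walks. This gives

$$E\Phi(\theta(t+1))-E\Phi(\theta(t))\le2R_n(g).$$

The mean absorption time is $K^2$. By Markov's inequality and symmetry, each walk is at $+K$ at time $2K^2$ with probability at least $1/4$. Treating exactly the $x_j$ with positive walks shows that $E\Phi(\theta(2K^2))\ge aK/4-\sup g$. Since $\Phi(0)=-\inf g$, summing over time yields

$$4K^2R_n(g)\ge aK/4-\kappa\ge aK/8.$$

Thus

$$R_n(g)\ge\frac{a^2}{32(a+8\kappa)}\ge c\min\left\{\sqrt{\frac Vn},\frac V{n\kappa}\right\}.$$

For the remaining term, let $b_i=\min\{g(\pi):\pi(x_1)=i\}$ for $i=0,1$. At $\theta=(b_1-b_0)e_{x_1}$, the optimal policies shatter $x_1$. Lemma 5.1 gives $R_n(g)\ge1/(40\sqrt n)$. ∎

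### A.4 Proof for theorem 5.3

*Step 1: shattering is unlikely.* We condition as in the isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987; Beier and Vöcking, 2006), leaving a whole array of coefficients free. Fix $\theta$ and disjoint sets $S_1,\dots,S_q$ of $s$ groups each. We may assume that $\Pi$ shatters their union $S$.

Call $A$ *transversal* if it has one element in each $S_i$. Condition on all other coefficients, and let $y\in\mathbb R^{s^q}$ collect the transversal ones. For $B\subset S$, let $Q_y(B)$ be the sum of $y_A$ over transversal $A\subset B$. The best utility among policies that treat exactly $B$ within $S$ is $M(B)-Q_y(B)$, where $M$ does not depend on $y$. If $T_\theta(r)$ shatters $S$, this function of $B$ has range at most $r$.

Suppose both $y$ and $y'$ have this property, and put $a=y-y'$. Then $Q_a$ has range at most $2r$. For sign vectors $u_i\in\{-1,1\}^{S_i}$, the multilinear form $a(u_1,\dots,u_q)$ is a signed sum of $2^q$ values of $Q_a$, half with each sign. It is therefore at most $2^qr$.

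Following Littlewood (1930), choose $u_2,\dots,u_q$ at random and then $u_1$ optimally. Applying (5) and $\|b\|_2\ge\|b\|_1/\sqrt s$ in each of the last $q-1$ arguments gives

$$2^qr\ge E\sum_{x\in S_1}|a(e_x,u_2,\dots,u_q)|\ge(2s)^{-(q-1)/2}\|a\|_1.$$

All such $y$ thus lie in one $\ell_1$ ball of radius $\rho=2^q(2s)^{(q-1)/2}r$. In dimension $m=s^q$, this ball has volume $(2\rho)^m/m!\le(2e\rho/m)^m$. The density of $y$ is at most $\sigma^{-m}$, so

$$\Pr(T_\theta(r)\text{ shatters }S)\le\left(\frac{4\cdot3^qr}{\sigma s^{(q+1)/2}}\right)^{s^q}.\tag{8}$$

*Step 2: all populations.* Put

$$b=\frac\sigma{24\cdot3^q},\qquad r_s=bs^{(q+1)/2},\qquad D=\Big(d\log\frac{6(q+1)}b\Big)^{1/q}.$$

At $r=2r_s$, the bound (8) equals $3^{-s^q}$. The unit $\ell_1$ ball has a $b$-net of size at most $(3/b)^d$. There are at most $(q+1)^d$ families $(S_1,\dots,S_q)$, counting all sizes. Hence, with probability at least $1-2^{-d}$, there is no net point $\theta'$ and integer $s\ge D$ for which $T_{\theta'}(2r_s)$ shatters $qs$ groups.

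If $\|\theta-\theta'\|_1\le b$, then $T_\theta(r_s)\subset T_{\theta'}(2r_s)$. Consequently, for all $\theta$ and $r$, the VC dimension of $T_\theta(r)$ is at most

$$v(r)=q\{1+D+(r/b)^{2/(q+1)}\}.$$

*Step 3: regret.* Let $\bar r=\sqrt{D/n}+b^{-1/q}n^{-(q+1)/(2q)}$. Then $v(\bar r)/n\le3q\bar r^2$. Since $q\ge2$, we also have $v(2^j\bar r)\le2^{2j/3}v(\bar r)$. By (3), (4), and Markov's inequality,

$$\Pr\big(2^{j-1}\bar r<\mathrm{Reg}(\hat\pi_n)\le2^j\bar r\big)\le\frac{Cv(2^j\bar r)}{n4^j\bar r^2}\le Cq2^{-4j/3}.$$

Multiplying by $2^j\bar r$ and summing over $j\ge1$ bounds expected regret by $Cq\bar r$, which gives the stated bound. ∎

### A.5 Proof for theorem 5.4

*The class.* Divide the groups into $d_0=\lfloor d/18\rfloor$ working groups and $d_1=d-d_0$ address groups. A *box* consists of a partition of the working groups into consecutive blocks, together with two treatment patterns $u_j^+,u_j^-$ on each block $j$. There are at most $8^{d_0}\le e^{d_1/8}$ boxes.

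By Hoeffding's inequality, a Hamming ball of radius $d_1/4$ occupies at most a fraction $e^{-d_1/8}$ of $\{0,1\}^{d_1}$. Greedy selection therefore assigns each box an address in $\{0,1\}^{d_1}$, with distinct addresses at distance at least $d_1/4$. For each box and each sign vector $z$, include the policy $\pi_z$ that uses the box's address and the pattern $u_j^{z_j}$ on block $j$.

If $d<200\log n$, theorem 5.2 gives the result. Otherwise let $s=\lfloor\sqrt{d/(200\log n)}\rfloor\geq1$. Since $d_0\ge d/20$, we can divide the working groups into $s$ blocks, each of size at least $5s\log n$.

*A box with almost additive cost.* Let $g_{ij}$ be the bilinear part of $g$ between blocks $i$ and $j$. We choose the patterns in order. Given those for blocks $i<j$, put

$$f_i(v)=g_{ij}(u_i^+,v)-g_{ij}(u_i^-,v)$$

for each pattern $v$ on block $j$. Any difference $f_i(v)-f_i(v')$ is a second difference of $g$ over four policies in one box. So $f_i$ takes values in an interval of length less than one.

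Cut each such interval into $n^2$ equal pieces. Block $j$ has more than $n^{2(s-1)}$ patterns, so two distinct patterns $u_j^+,u_j^-$ satisfy

$$|I_{ij}|\le n^{-2}\ \text{ for all }i<j,\qquad I_{ij}=f_i(u_j^+)-f_i(u_j^-).$$

Label them so that some group $x_j$ is treated by $u_j^+$ and not by $u_j^-$. On the resulting box,

$$g(\pi_z)=\alpha_0+\sum_j\alpha_jz_j+\frac14\sum_{i<j}I_{ij}z_iz_j.$$

Comparing $z$ with $-z$, where $z_j$ is the sign of $\alpha_j$, shows that $2\sum_{j\geq1}|\alpha_j|\le1/32$.

*The population.* Set $\theta_{x_j}=2\alpha_j$, and set $\theta=0$ on the other working groups. On address groups, set $\theta_x=1/(4d_1)$ where this box's address is one, and $-1/(4d_1)$ elsewhere. Then $\|\theta\|_1\le1/2$.

A different address loses at least $1/16$. It can recover at most $1/32$ in cost and $1/32$ on the working groups, so the box contains an optimal policy. Within the box the linear terms cancel, and utility varies by at most $s^2/(4n^2)\le1/(800n)$. The box shatters $x_1,\dots,x_s$, so lemma 5.1 gives $R_n(g)\ge\frac1{50}\sqrt{s/n}$. ∎

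### A.6 Proof for proposition 6.1

Listing a tree's nodes in preorder gives $N\le(p+3)^{2k+1}$. Also $d=2^p$ and $V\le\log_2N$. Both upper bounds on regret now follow from (2)–(4).

Let $j=\lfloor\log_2((k+1)/2)\rfloor$ and $m=2^j$. Then $j\le p/2$, $m\ge k/4$, and $2m-1\le k$. Consider the $2m$ points whose last $p-j$ coordinates are all equal, and identify them with $\{0,1\}^{j+1}$. Give them effects $\theta_x=\pm1/(4m)$ according to parity, and give all other points effect zero.

A leaf meets these points in a subcube or not at all. Its total effect is therefore zero unless it contains exactly one of them. As $\sum_x\theta_x=0$, a tree with $t$ splits has

$$W(\pi)=\sum_x\theta_x\big(\pi(x)-\tfrac12\big)\le\frac{\min\{t+1,2m\}}{8m}.$$

Since $\lambda\le1/(8m)$, utility is at most $1/4-\lambda(2m-1)$.

This value is attained by splitting fully on the first $j$ coordinates and then, in each of the $m$ cells, on any one of the remaining coordinates. Within a cell, these $p-j$ choices shatter $\lfloor\log_2(p-j)\rfloor$ points. The choices in different cells are unrestricted, so the optimal trees shatter $m\lfloor\log_2(p-j)\rfloor\ge ck\log p$ points. This bounds $V$ from below, and lemma 5.1 bounds $R_n(g_0)$ from below. ∎

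### A.7 Proof for theorem 6.1 and corollary 2

*A scaling property.* We first show that

$$\Delta(m)\le4(m/M)^2\Delta(M)\qquad\text{for }1\le m\le M/2,\quad M\le d/2.\tag{9}$$

Let $k,t$ attain $\Delta(M)$. Put $f(i)=h(k+i)-h(k)-ti$ and $a=4\Delta(M)/M^2$. On $|i|\le M$, the function $f(i)+ai^2$ vanishes at zero and is nonnegative when $|i|>M/2$. It therefore has a minimizer $i_0$ with $|i_0|\le M/2$. For $|i|\le m$,

$$f(i_0+i)\ge f(i_0)-2ai_0i-ai^2.$$

Using center $k+i_0$ and slope $t-2ai_0$ gives $\Delta(m)\le am^2$, which is (9).

*Upper bound.* Order the groups so that $\theta_1\ge\dots\ge\theta_d$, and let $S_k=\{1,\dots,k\}$. Some $S_k$ is optimal. Let the selected list $\hat S$ have size $k$ and regret $R$, and put $\hat m=|\hat S\setminus S_k|\le\min\{k,d-k\}$.

We claim that $R\ge\Delta(\hat m)$. If $\hat m\ge1$, choose $t\in[\theta_{k+1},\theta_k]$. For $0\le i\le\hat m$, adding $i$ groups from $S_k\setminus\hat S$ changes welfare by at least $ti$. Dropping $i$ groups from $\hat S\setminus S_k$ changes it by at least $-ti$. Neither move can raise utility by more than $R$, which proves the claim.

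Let $A=\max_j|Z(S_j)|$ and $B^2=\sum_xZ(\{x\})^2$. The $S_j$ are nested, so (4) gives $EA\le C/\sqrt n$. Summing variances gives $EB^2\le1/n$. By (3) and Cauchy–Schwarz,

$$R\le2A+\sqrt{2\hat m}\,B.$$

Put $m=m_n+1$. If $\hat m\le2m$, then $R\le2A+2\sqrt mB$. Otherwise $\Delta(m)>\sqrt{m/n}$, and (9) gives

$$R\ge\Delta(\hat m)\ge\frac{\hat m^2}{4m^2}\sqrt{\frac mn}\ge\frac{\hat m}{2\sqrt{mn}}.$$

In that case $\sqrt{2\hat m}B\le R/2+2\sqrt{mn}B^2$, so $R\le4A+4\sqrt{mn}B^2$. Adding the bounds for the two cases and taking expectations yields $ER\le C\sqrt{m/n}$.

*Lower bound.* Put $b=1/(2d)$. Take $\theta_1=h(1)-h(0)$ and all other effects equal to $-b$. Both $\emptyset$ and $\{1\}$ are optimal, so $R_n(g)\ge1/(40\sqrt n)$ by lemma 5.1. This settles the case $m_n<30$.

Otherwise put $m=\lfloor m_n/30\rfloor$. By (9),

$$\Delta(m)\le4(m/m_n)^{3/2}\sqrt{m/n}\le\tfrac1{40}\sqrt{m/n}.$$

Let $k,t$ attain $\Delta(m)$. We may assume $|t|\le b$, because $h$ is $b$-Lipschitz and so clipping $t$ to $[-b,b]$ cannot raise the maximum defining $\Delta(m)$.

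Assign effect $b$ to $k-m$ groups, effect $t$ to $2m$ groups, and effect $-b$ to the rest. Adding a group of the first type or dropping one of the third never lowers utility. Hence every list with all groups of the first type, exactly $m$ of the second, and none of the third has regret at most $\Delta(m)$. These lists shatter $m$ groups, and lemma 5.1 gives $R_n(g)\ge\frac1{80}\sqrt{m/n}$. This proves the theorem.

*The corollary.* A convex $h$ has $\Delta\equiv0$. The quadratic schedule has $\Delta(m)=\kappa m^2/d^2$: the tangent gives the upper bound, and averaging $i=\pm m$ gives the lower bound. Thus

$$m_n=\left\lfloor\min\{d/2,\ (d^4/(\kappa^2n))^{1/3}\}\right\rfloor,$$

which yields the stated rate.

For the penalized rule, let $X$ be uniform and $\Gamma\equiv\kappa+a$, where $a=\frac12\sqrt{d/n}$. A list containing a fraction $u$ of the groups has regret $a(1-u)+\kappa u(1-u)$. This is at least $a/2$ if $u\le1/2$. The selected list must score at least as well as the empty list. Since $W_n\le\kappa+a$, this requires $\kappa(1-u)^2\ge a(2\sqrt u-1)$. If $u>1/2$, its regret is therefore at least $(\sqrt2-1)a$. In both cases regret is at least $\frac15\sqrt{d/n}$. ∎

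### A.8 Proof for proposition 6.2

Normalize $g$ to take values in $[0,1/8]$, and choose affinely independent $a_1,\dots,a_p\in\mathbb R^{p-1}$. Say that $\pi$ *switches at $t_j$ on line $j$* if $\pi(a_j,y)=1\{y>t_j\}$ for all $y$. Every vector $t\in\mathbb R^p$ of switching points is realized by a linear rule.

For $J\subset\{1,\dots,p\}$ and a compact rectangle $O\subset\mathbb R^p$ with nonempty interior, let $G_J(O)$ be the infimum cost of the rules that, for some $t\in O$, switch at $t_j$ on every line $j\in J$. This quantity is bounded and can only increase when $O$ shrinks.

Fix $\eta>0$. For each $J$ in turn, replace $O$ by a subrectangle that maximizes $G_J$ to within $\eta$. The final rectangle $O=\prod_j[l_j,r_j]$ satisfies

$$G_J(O')\le G_J(O)+\eta\quad\text{for every }J\text{ and every subrectangle }O'.$$

Place effect $-1/(4p)$ at each $(a_j,l_j)$ and $1/(4p)$ at each $(a_j,r_j)$. Line $j$ contributes positive welfare only if the rule switches within $[l_j,r_j]$. Therefore

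$$\sup_\Pi U\le\max_J\{|J|/(4p)-G_J(O)\}.$$

Comparison with the full set shows that a maximizer $J^*$ has at least $p/2$ elements.

Prescribe any treatments for the midpoints of the segments in $J^*$. Choose $O'$ in the interior of $O$, strictly on the corresponding side of each midpoint. Some rule switches within $O'$ on these lines and costs at most $G_{J^*}(O)+2\eta$. Its last coefficient is positive, so no line contributes negative welfare. Its regret is thus at most $2\eta$.

Hence $T_\theta(2\eta)$ shatters at least $p/2$ points. Apply lemma 5.1 and let $\eta\to0$. ∎
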